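# Exact Stopping without Training for Reversible Kernels with Pairwise Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent samplers train classifiers to stop a Markov chain when its state has approximately the target law $\pi=r/Z$. We show that exact stopping rules can be simulated without training. We assume that the kernel is reversible for $\pi$, and that we can simulate two coupled copies which, from any two states, meet with probability at least $3/4$ within a known number $t$ of steps. The chain starts from any sampler with forward and backward policies and computable trajectory weights. Given any bound $\bar Z\ge Z$, our rule returns an exact sample at an expected cost of $O(t(1+\log\bar Z-\mathrm{ELBO}))$ transitions and $O(1)$ policy calls, including all auxiliary simulation. For annealing with energy range $h\ge1$, such kernels at $L$ equally spaced levels, and $\log(\bar Z/Z)\le a\le h$, the cost is $O(t(\sqrt h+h/L+a))$. We prove a matching lower bound for black-box algorithms, which observe only energies and coincidences of states, unless they draw exponentially many initial points. In the same model, with only the target kernel and no coupling, exact sampling can require $e^{h/2}/2$ calls even when constant-time mixing is guaranteed. A coupling reduces this to $O(h)$.

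## 1 Introduction

We study exact sampling from a density known up to its normalizing constant,
$$
\pi(x)=r(x)/Z,\qquad Z=\int r(x)\,dx .
$$
Markov chain Monte Carlo (MCMC) is generally biased after any fixed number of steps. Amortized samplers, such as diffusion samplers and generative flow networks (GFlowNets), are biased by imperfect training.

Korolev et al. (2026) combine the two approaches by letting a classifier decide when a chain stops. For a uniformly ergodic kernel, they characterize the classifiers that give exactly $\pi$ and find the least expected trajectory length. They also propose a multilevel version along an annealing path. Their formula for the classifier involves the densities of all iterates of the chain, so in practice they train a network and give up exactness.

This leaves a computational question. Can one make exactly correct stopping decisions by simulation alone, and at what cost? We answer it for reversible kernels with a simulable pairwise coupling and a known uniform meeting time $t$. Our contributions are the following.

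1. **An exact rule with cost linear in the ELBO gap.** Start the chain from any weighted sampler, however poorly trained. Given $\bar Z\ge Z$, we stop it exactly at $\pi$ using $O(t(1+\log\bar Z-\mathrm{ELBO}))$ transitions and $O(1)$ policy calls in expectation (Theorem 3.2). The weights may be unbounded, and transition densities of the chain are never evaluated.

2. **Exact multilevel sampling.** Suppose the energy lies in $[0,h]$, coupled kernels are available at $L$ equally spaced levels, and $\log(\bar Z/Z)\le a$. The cost is then $O(t(\sqrt h+h/L+a))$ (Theorem 3.3). With a continuum of levels, a simpler rule is exact at every temperature, needs no information about $Z$, and costs $O(th)$ with exponential tails (Theorem 3.4).

3. **Matching lower bounds.** For black-box algorithms that do not draw exponentially many initial points, all three terms of $t(\sqrt h+h/L+a)$ are necessary when $a\le h$ (Theorem 4.2). Additional levels thus reduce the term $h/L$ until $L$ is of order $\sqrt h$, and give no further worst-case gain.

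4. **A mixing bound alone is not enough.** A black-box algorithm with only independent transitions of the target kernel needs at least $1/(1-\|p_0-\pi\|_{\rm TV})$ calls, where $p_0$ is the initial law. This holds for every finite energy spectrum, even under a guarantee of constant-time mixing (Theorem 4.3).

These results determine the price of exactness. They do not speed up a slowly mixing kernel.

## 2 Background

The state space is standard Borel, all kernels are measurable in all their arguments, and real arithmetic is exact. We write $Ku(x)=\int K(x,dy)u(y)$ and $\pi(u)=\int u\,d\pi$. Total variation distance takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Stopping classifiers and weighted samplers

For a uniformly ergodic kernel $Q$ and an initial law $p_0$, Theorem 3.6 of Korolev et al. (2026) gives the exact stopping probability as $\pi(x)/v(x)$. Here $v$ is a sufficiently large solution of the Poisson equation $v(I-Q)=p_0-\pi Q$. We allow a classifier to depend also on a counter or a level. We never compute its value, since it suffices to toss a coin with that probability.

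A GFlowNet has a forward trajectory law $p_F$ and a backward law $p_B(\cdot\mid x)$. A trajectory $\omega$ ending at $x$ has weight $W=r(x)p_B(\omega\mid x)/p_F(\omega)$. We use only the following property.

**Assumption 2.1 (weighted sampler).** A *forward call* returns a pair $(X,W)$ with $0<W<\infty$. A *backward call* at $x$ returns a weight with law $B(x,\cdot)$ on $(0,\infty]$. For every measurable $\varphi\ge0$,
$$
\mathbb E\,\varphi(X,W)=Z\int\pi(dx)\int_{(0,\infty)}B(x,dw)\,\frac{\varphi(x,w)}{w}. \tag{1}
$$
The evidence lower bound $\mathrm{ELBO}=\mathbb E\log W$ is finite.

Identity (1) holds whenever both policies terminate and the forward trajectory law is absolutely continuous with respect to the backward law started from $\pi$. No balance condition is needed, and the policies may use unadjusted Langevin steps. Taking $\varphi=w$ gives $\mathbb EW\le Z$, so $\mathrm{ELBO}\le\log Z$. The simplest example is $X\sim p_0$ with $W=r(X)/p_0(X)$.

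### 2.2 Coupled kernels

**Assumption 2.2 (coupled kernel).** The kernel $K$ is reversible for $\pi$. For all states $x,y$, we can draw a pair $(X',Y')\sim\bar K(x,y;\cdot)$ with marginals $K(x,\cdot)$ and $K(y,\cdot)$ such that
$$
\mathbb P(X'\ne Y')\le 1/4 .
$$

A draw from $K$ or $\bar K$ is called a *block*. Typically $K=Q^t$, and a block consists of $t$ single or coupled transitions. Such a coupling exists for some $t$ exactly when $Q$ is uniformly ergodic. We require in addition that $t$ be known and that the coupling can be simulated.

For example, consider a random-scan Gibbs sampler on $d$ possibly continuous coordinates. Suppose that the total Dobrushin influence of each coordinate is at most $\alpha<1$, and that the conditionals can be maximally coupled. Each update contracts the expected Hamming distance by $1-(1-\alpha)/d$, so $t=\lceil d\log(4d)/(1-\alpha)\rceil$ suffices.

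Local kernels on $\mathbb R^d$ are often not uniformly ergodic. For these it is enough to couple on one set.

**Proposition 2.3.** Let $p_0$ be a positive density, and let $G=\{r/p_0\ge b\}$ satisfy $p_0(G)\ge7/8$. Let $Q$ be reversible for $\pi$. Suppose a simulable coupling of $Q^t$ meets with probability at least $7/8$ from any two states in $G$. If $P$ is the independence Metropolis kernel with proposal $p_0$, then $K=PQ^tP$ satisfies Assumption 2.2.

The proof is in §A.1. For $b>0$, the set $G$ is bounded whenever $r/p_0$ vanishes at infinity.

### 2.3 Related work on stopping rules and exact simulation

Exact stopping rules go back to Aldous and Diaconis (1987). Lovász and Winkler (1995a) describe optimal ones on finite spaces. Rules for unknown finite chains (Asmussen et al., 1992; Lovász and Winkler, 1995b) must explore the state space. For generative flows, Brunswic (2026) proves existence results under mixing assumptions and bounds sampling error by training loss.

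Coupling from the past (Propp and Wilson, 1996) and the algorithm of Fill (1998) detect coalescence from all starting states at once. Fill's algorithm, like ours, uses reversed dynamics to decide whether to accept a state. Couplings of only two chains give unbiased estimators of expectations (Glynn and Rhee, 2014; Jacob et al., 2020) and of solutions to the Poisson equation (Douc et al., 2022). Those estimators are signed and unbounded, so they cannot serve directly as probabilities. We know of no earlier general conversion of pairwise couplings into exact samples on a general state space.

The closest general reduction is that of Göbel et al. (2024), who obtain perfect samplers from rapid mixing on finite spaces. They need no coupling, but on a rare event they compute the law of the approximate sampler by brute force. We also confine expensive work to a rare event, and we carry it out by simulation. Flegal and Herbei (2012) and Lee et al. (2014) combine regeneration with Bernoulli factories. Under forgetting assumptions, the latter sample Feynman–Kac path laws exactly in time quadratic in the horizon.

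Our construction borrows the doubling factory of Nacu and Peres (2005), the acceptance-ratio identity of Bennett (1976), two-coin races (Gonçalves et al., 2017), and recursion for perfect samplers (Huber, 2016). The multilevel results use annealed importance sampling (AIS; Neal, 2001). Schedules of square-root length are familiar from approximate counting (Štefankovič et al., 2009). Exact intermediate laws are also maintained by the randomness recycler (Fill and Huber, 2000) and, through an ideal added drift, by escorted dynamics (Vaikuntanathan and Jarzynski, 2008).

## 3 Exact classifiers from couplings

### 3.1 Amplified couplings

We use the following theorem of Nacu and Peres (2005). There is an algorithm, the *doubling factory*, that turns independent tosses of a coin with unknown heads probability $p\in[0,1/4]$ into one toss with heads probability $2p$. The number $N$ of tosses it uses satisfies $\mathbb P(N>n)\le Ce^{-cn}$, uniformly in $p$.

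We apply the factory to the event that a coupled pair fails to meet. This doubles the probability of staying apart at every block.

**Lemma 3.1.** Under Assumption 2.2, there is a procedure $\mathsf{Pair}(x,y,n)$ that either fails or returns two states $(X',Y')$ such that, for every bounded measurable $u$,
$$
\mathbb E\big[u(X')-u(Y');\ \text{no failure}\big]=2^n\big(K^nu(x)-K^nu(y)\big). \tag{2}
$$
Its number $N$ of blocks satisfies $\mathbb Ee^{cN}\le2$, uniformly in $x,y,n$.

The proof is in §A.2. For $0\le u\le1$, the lemma gives an unbiased estimator of $K^nu(x)-K^nu(y)$ whose absolute value is *always* at most $2^{-n}$. This bound lets us use the estimator inside a probability.

### 3.2 The stopping algorithm

Divide $r$ and all weights by $3\bar Z$, so that $Z\le1/3$. For $w\in(0,\infty]$ put
$$
J(w)=\min\{j\in\mathbb Z_{\ge0}:2^jw\ge1\},\qquad
\phi_j(w)=\frac{\mathbf 1\{J(w)=j\}}{2^jw}\in[0,1].
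$$
Let $m_0\ge2$ be a sufficiently large absolute integer. All calls below use fresh randomness.

> **Algorithm 1.**
>
> $\mathsf{Sample}()$
> 1. Make a pilot forward call with weight $W'$, and set $m=m_0+J(W')$.
> 2. Make another forward call $(X_0,W)$. Run the chain from $X_0$ for $m+2J(W)$ blocks.
> 3. For $i=0,1,\dots$, call $\mathsf{Classify}(x,i,m)$ at the current state $x$. On *stop*, return $x$. On *continue*, run two more blocks.
>
> $\mathsf{Classify}(x,i,m)$ repeats the following until it returns.
> 1. With probability $1/3$, return *stop*.
> 2. Set $S=0$. With probability $2^{2-m-i}$, toss $\mathsf{ZCoin}()$ and, on heads, set $S=\mathsf{Signal}(x,m+2i)$.
> 3. With probability $(1+S)/2$, return *continue*.
>
> $\mathsf{Signal}(x,n)$
> 1. Draw $j\ge0$ with probability $2^{-j-1}$, and set $y=\mathsf{Sample}()$.
> 2. Run $\mathsf{Pair}(x,y,n+2j)$. If it fails, return $0$.
> 3. Make backward calls at the two returned states, obtaining $w,w'$. Return $\phi_j(w)-\phi_j(w')$.
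>
> $\mathsf{ZCoin}()$
> 1. A *race* repeats rounds until it ends. With probability $1/2$, a round makes a forward call and ends in heads with probability $\min(1,W)$. Otherwise it makes a backward call at a new state $\mathsf{Sample}()$ and ends in tails with probability $\min(1,1/W)$.
> 2. Draw $k\ge1$ with probability $2^{-k}$. Run the doubling factory $k$ times on independent races. Return heads if all $k$ outputs are heads, and tails otherwise.

The main trajectory is never restarted or modified. The auxiliary simulations only decide when it ends.

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold and $\bar Z\ge Z$ is given. Put $\Delta=\log\bar Z-\mathrm{ELBO}$. Algorithm 1 terminates almost surely, and its output has law exactly $\pi$. Including all recursive calls, it uses in expectation at most $C(1+\Delta)$ blocks and at most $C$ forward and backward calls. It does not need to know $Z$ or $\Delta$.

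The proof is in §A.3, and the idea is as follows. A starting point of weight $W$ is mixed for about $\log(1/W)$ blocks. This makes the density $f_i$ of the current state relative to $\pi$ uniformly close to one. The classifier stops with probability exactly $1/(2f_i)$. It needs exact samples from $\pi$ to do so, which explains the recursion. The pilot weight makes these requests so rare that the recursion is subcritical.

A loose bound $\bar Z$ costs only its logarithm. For a posterior with bounded likelihood, the supremum of the likelihood is a valid choice. The theorem controls the mean cost, and rare runs can be much longer.

### 3.3 Multilevel generalization

Let $0\le H\le h$ with $h\ge1$, and consider the geometric path
$$
\pi_\beta=p_0e^{-\beta H}/Z_\beta,\qquad \pi=\pi_1,\qquad Z=Z_1 .
$$
We can sample $p_0$ and evaluate the energy $H$. The available levels are $\mathcal B_L=\{0,1/L,\dots,1\}$, with $\mathcal B_\infty=[0,1]$.

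**Theorem 3.3.** Suppose that for each $\beta\in\mathcal B_L$ a kernel $K_\beta$ satisfies Assumption 2.2 for $\pi_\beta$. Suppose we are given $\bar Z$ with $Z\le\bar Z\le e^aZ$. Then Algorithm 1, with a suitable AIS schedule as its weighted sampler, returns an exact sample from $\pi$. In expectation it uses at most $C$ draws from $p_0$ and at most
$$
C\big(\sqrt h+h/L+a\big)
$$
blocks, including those inside the policy calls.

The proof is in §A.4. Here the trajectory is exact only at its end. The scheme of Korolev et al. (2026, §3.4) asks for the correct law at every level. With a continuum of levels, this can be achieved by skipping some moves of simulated annealing.

> **Algorithm 2.** Draw $X_0$ and a reference state $y$ independently from $p_0$. Let $\beta$ increase from $0$ to $1$. At each point $\beta$ of an independent Poisson process of rate $4h$, with current state $x$:
> 1. Draw $n\ge0$ with probability $2^{-n-1}$, and run $\mathsf{Pair}(x,y,n)$ for $K_\beta$.
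> 2. Set $S=0$ on failure, and $S=(H(X')-H(Y'))/h$ otherwise.
> 3. With probability $(1+S)/2$, move by a fresh draw from $K_\beta(x,\cdot)$. Otherwise stay.

**Theorem 3.4.** Suppose $K_\beta$ satisfies Assumption 2.2 for $\pi_\beta$ at every $\beta\in[0,1]$. Then the state of Algorithm 2 has law exactly $\pi_\beta$ at every level $\beta$. For all $u\ge0$, the algorithm uses at most $C(h+u)$ blocks with probability at least $1-e^{-u}$.

The proof is in §A.5. The jump rate solves an infinitesimal version of the Poisson equation in §2.1, and Lemma 3.1 lets us simulate that rate exactly.

## 4 Lower bounds

We keep the setting of §3.3 and consider algorithms much more general than stopping rules.

**Definition 4.1.** A *black-box algorithm* maintains a list of states. It extends the list by a draw from $p_0$, a transition from a listed state, or a coupled transition from two listed states. It observes only the energies of the states and which states coincide. It may use arbitrary computation and internal randomness, and it outputs a listed state. It is *exact* on a class of instances if, on each of them, it halts almost surely with output law $\pi$.

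The model allows branching, restarting, resampling and adaptive temperatures. It contains both algorithms of §3.3. It excludes the use of coordinates or transition densities.

**Theorem 4.2.** Let $h\ge1$, $0\le a\le h$, $t\in\mathbb N$ and $L\in\mathbb N\cup\{\infty\}$. Suppose that
$$
D=\sqrt h+h/L+a
$$
exceeds a sufficiently large absolute constant. Consider the instances with:

- energy $0\le H\le h$ and a given $\bar Z\in[Z,e^aZ]$;
- for each $\beta\in\mathcal B_L$, a $\pi_\beta$-reversible kernel $Q_\beta$ and a one-step coupling whose $t$-fold iterates satisfy Assumption 2.2.

Every black-box algorithm that is exact on this class uses, on some instance, at least $ctD$ transitions in expectation or at least $e^{cD}$ draws from $p_0$ in expectation.

The proof is in §A.6. Thus Theorem 3.3 is optimal in this model. Taking $a=h$ shows that Theorem 3.4 is optimal when only $Z\le1$ is known. Finally, take $L=1$ and $a=0$. The sampler $X\sim p_0$, $W=e^{-H(X)}$ has $\Delta\le h$, so the linear dependence on $\Delta$ in Theorem 3.2 cannot be improved even when $Z$ is known.

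The next result shows what is lost when the coupling exists but cannot be simulated.

**Theorem 4.3.** Fix a finitely supported law for $H$ under $p_0$. Consider a black-box algorithm that uses only draws from $p_0$ and independent transitions of one kernel $K$. Suppose it is exact on all instances with this energy law in which $K$ is $\pi$-reversible and $K(x,\cdot)\ge\frac34\pi$ for all $x$. Then, on an instance with $K(x,\cdot)=\pi$, its expected number of calls is at least
$$
\frac1{1-\|p_0-\pi\|_{\rm TV}} .
$$

The proof is in §A.7. For an example, take energies $0$ and $h$ with $p_0(H=0)=1/(1+e^{h/2})$. Then $\pi(H=h)$ has the same value, and the bound exceeds $e^{h/2}/2$. With access to any coupling satisfying Assumption 2.2, Theorem 3.2 solves the same problem in $O(h)$ calls.

## 5 Conclusion

For reversible kernels with a simulable coupling and a known meeting time, exact stopping decisions need no training. A trained sampler remains useful: a better ELBO lowers the cost bound, while the output law is $\pi$ regardless. In the black-box model, the dependence on the ELBO gap, on the number of levels and on the uncertainty in $\log Z$ is optimal.

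Our rules require the meeting-time bound to be valid, and Algorithm 1 also requires a valid $\bar Z$. They do not compute the shortest time-homogeneous classifier of Korolev et al. (2026), and the final kernel must preserve $\pi$. Extensions to biased final kernels, and to kernels that mix only within modes, are not addressed here.

## Appendix A: Proofs

### A.1 Proof of Proposition 2.3

Both $P$ and $Q$ are self-adjoint on $L^2(\pi)$, so $PQ^tP$ is reversible.

Use a common proposal in the first $P$-step. With probability at least $7/8$ it lies in $G$. On this event, a chain outside $G$ accepts it, and a chain inside $G$ remains in $G$ whether or not it accepts. The coupling of $Q^t$ then meets with probability at least $7/8$. Common randomness in the last $P$-step preserves equality. The probability of not meeting is therefore at most $1/4$. ∎

### A.2 Proof of Lemma 3.1

We first define one amplified step from $(x,y)$. Let $p\le1/4$ be the probability that a draw from $\bar K(x,y;\cdot)$ is unequal. Make independent draws and feed their indicators of inequality to the doubling factory. If the factory returns tails, the step fails. If it returns heads, output the first unequal pair drawn.

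Such a pair exists almost surely. Otherwise the factory would return heads with some probability $b>0$ after reading $k$ zeros, for some $k$. This would give $2p\ge b(1-p)^k$ for all $p\in(0,1/4]$, which is false for small $p$.

Given all the indicators and the factory's own randomness, the first unequal pair has the law of $\bar K(x,y;\cdot)$ conditioned on inequality. The output therefore has sub-probability law $2\bar K(x,y;\cdot)$ restricted to unequal pairs. Equal pairs contribute nothing to $u(X')-u(Y')$, so (2) holds for $n=1$.

Define $\mathsf{Pair}(x,y,n)$ by iterating this step $n$ times and halting at the first failure. For $n=0$ it returns $(x,y)$. Identity (2) follows by induction.

Each step succeeds with conditional probability at most $1/2$. The number $T$ of attempted steps thus satisfies $\mathbb P(T\ge k)\le2^{1-k}$. Let $N_k$ be the cost of step $k$, set to zero if the step is not attempted. For a small absolute $s>0$, the conditional expectation of $e^{2sN_k}$ given the past is at most $3/2$. By Cauchy–Schwarz,
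$$
\mathbb Ee^{sN}\le1+\sum_{k\ge1}\big(2^{1-k}(3/2)^k\big)^{1/2}\le C .
$$
Jensen's inequality gives $\mathbb Ee^{cN}\le2$ for a smaller $c$. ∎

### A.3 Proof of Theorem 3.2

After rescaling, $Z\le1/3$ and $-\mathbb E\log W=\Delta+\log3$. In Steps 1–4, the recursive calls to $\mathsf{Sample}$ are answered by an oracle that returns independent draws from $\pi$. Step 5 removes the oracle.

**Step 1: the coin for $Z$.** Put
$$
A=\mathbb E\min(1,W)\in(0,1],\qquad A'=\int\pi(dx)\int B(x,dw)\min(1,1/w).
$$
By (1), $A=ZA'$. A race therefore ends in heads with probability
$$
q=\frac{A}{A+A'}=\frac Z{1+Z}\le\frac14 .
$$
Its expected number of rounds is $2/(A+A')\le2/A$. The doubling factory applies, and $\mathsf{ZCoin}$ returns heads with probability
$$
\sum_{k\ge1}2^{-k}(2q)^k=\frac q{1-q}=Z .
$$
By Wald's identity, it uses at most $C/A$ oracle and policy calls in expectation.

**Step 2: the classifier.** Condition on $m$, which is independent of $(X_0,W)$. Let
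$$
u_j(x)=\int B(x,dw)\,\phi_j(w)\in[0,1].
$$
By (1), the law of $X_0$ restricted to $\{J(W)=j\}$ has density $Z2^ju_j$ relative to $\pi$. In particular, $Z\sum_j2^j\pi(u_j)=1$. By reversibility, one block maps a density $f$ to $Kf$. The state at the first classifier call therefore has density
$$
f_0=Z\sum_{j\ge0}2^jK^{m+2j}u_j .
$$
For $i\ge0$ define
$$
f_i=1+2^iZ\sum_{j\ge0}2^j\big(K^{m+2i+2j}u_j-\pi(u_j)\big). \tag{3}
$$
The series converges uniformly, because $|K^nu_j-\pi(u_j)|\le4^{-n}$. It agrees with the formula for $f_0$, and
$$
f_{i+1}=K^2(2f_i-1). \tag{4}
$$

Let $s_i(x)\in[-1,1]$ be the mean of $\mathsf{Signal}(x,m+2i)$. Averaging (2) over $y\sim\pi$ and over $j$ gives
$$
s_i(x)=\sum_{j\ge0}2^{-j-1}\,2^{m+2i+2j}\big(K^{m+2i+2j}u_j(x)-\pi(u_j)\big).
$$
Comparison with (3) yields
$$
f_i(x)=1+2^{1-m-i}Zs_i(x).
$$
Since $m\ge2$, we have $f_i\ge1/2$.

Consider one pass through $\mathsf{Classify}$. Given that its first line does not return, the pass returns *continue* with probability
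$$
\tfrac12+\tfrac12\,2^{2-m-i}Zs_i(x)=f_i(x)-\tfrac12 .
$$
The passes are independent. Hence the classifier returns *stop* with probability
$$
\frac{1/3}{1/3+(2/3)(f_i(x)-1/2)}=\frac1{2f_i(x)} .
$$

**Step 3: exactness.** Suppose that, conditionally on reaching round $i$, the state has density $f_i$. This is true for $i=0$. The stopped part then has density $f_i/(2f_i)=1/2$. So the algorithm stops in this round with probability $1/2$, and its output then has law $\pi$.

Conditionally on continuing, the density is $2f_i-1$. By (4), two more blocks turn it into $f_{i+1}$. Induction shows that the number of rounds is geometric and the output has law $\pi$. This holds for every value of $m$.

**Step 4: cost with the oracle.** We have $\log^+(1/w)\le w-\log w$ and $\mathbb EW\le1/3$. Hence $\mathbb EJ(W)\le C(1+\Delta)$. The expected number of blocks on the main trajectory is
$$
m_0+3\,\mathbb EJ(W)+2 .
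$$

A classifier call makes at most three passes on average. Given $m$, the expected total number of calls to $\mathsf{ZCoin}$ is thus at most
$$
\sum_{i\ge0}3\cdot2^{2-m-i}=24\cdot2^{-m}.
$$
Each is followed by at most one call to $\mathsf{Signal}$. That call uses one oracle call, at most two policy calls and at most $C$ blocks in expectation.

By Step 1, the expected total number of oracle calls, policy calls and blocks inside the classifiers is at most $C_1\mathbb E[2^{-m}]/A$. The absolute constant $C_1$ does not depend on $m_0$. Since $2^{-J(w)}\le\min(1,w)$,
$$
\mathbb E\,2^{-m}\le2^{-m_0}A .
$$
The unknown factor $A$ cancels. Fix $m_0$ with $C_12^{-m_0}\le1/2$. In expectation, the algorithm then makes at most $1/2$ oracle calls, at most $3$ policy calls and at most $C(1+\Delta)$ blocks.

**Step 5: removing the oracle.** Let $\mathcal A_0$ be the oracle. Let $\mathcal A_{k+1}$ be Algorithm 1 with its recursive calls answered by independent copies of $\mathcal A_k$. By induction, every $\mathcal A_k$ has output law $\pi$.

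The decision to make a recursive call is independent of that call's internal randomness. Wald's identity and Step 4 therefore show that $\mathcal A_k$ makes at most $2^{-k}$ oracle calls in expectation. They also show that its expected numbers of blocks and policy calls are at most twice the bounds of Step 4.

Run $\mathcal A_k$ and the fully recursive algorithm with the same randomness. They coincide unless $\mathcal A_k$ calls the oracle, which has probability at most $2^{-k}$. Letting $k\to\infty$ proves almost sure termination and exactness. Fatou's lemma gives the cost bounds. ∎

### A.4 Proof of Theorem 3.3

Let $\delta$ be the smallest element of $\mathcal B_L$ that is at least $h^{-1/2}$. Then $\delta\le h^{-1/2}+1/L$. Put $k=\lceil1/\delta\rceil\le\sqrt h+1$. Set $\beta_j=j\delta$ for $j<k$, and $\beta_k=1$.

A forward call draws $Y_0\sim p_0$ and $Y_j\sim K_{\beta_j}(Y_{j-1},\cdot)$ for $1\le j<k$. It returns
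$$
X=Y_{k-1},\qquad W=\exp\Big(-\sum_{j=1}^k(\beta_j-\beta_{j-1})H(Y_{j-1})\Big).
$$
A backward call starts from $Y_{k-1}=x$, applies the same kernels in reverse order, and evaluates the same weight. By reversibility, the forward path law multiplied by $W$ equals $Z$ times the backward path law started from $\pi$. This gives (1). Each policy call costs fewer than $k$ blocks.

It remains to bound the ELBO gap. Let $\mu_j$ be the forward law of $Y_j$, and put
$$
e_j=\mathrm{KL}(\mu_j\|\pi_{\beta_j}),\qquad
\gamma_j=\mu_{j-1}\Big(\log\frac{d\pi_{\beta_{j-1}}}{d\pi_{\beta_j}}\Big).
$$
Then $e_0=0$, $\gamma_k\le h\delta$, and $\log Z-\mathrm{ELBO}=\sum_{j=1}^k\gamma_j$.

Write $\Lambda(\beta)=\log p_0(e^{-\beta H})$ for real $\beta$. For $1\le j<k$, the variational formula for relative entropy gives $\gamma_j\le e_{j-1}+b_j$, where
$$
b_j=\log\pi_{\beta_{j-1}}\Big(\frac{d\pi_{\beta_{j-1}}}{d\pi_{\beta_j}}\Big)
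=\Lambda((j-2)\delta)-2\Lambda((j-1)\delta)+\Lambda(j\delta).
$$
Every increment of $\Lambda$ over an interval of length $\delta$ lies in $[-h\delta,0]$. The sum of the $b_j$ telescopes, so $\sum_{j<k}b_j\le h\delta$.

A kernel with $\sup_{x,y}\|K(x,\cdot)-K(y,\cdot)\|_{\rm TV}\le\eta$ satisfies $\mathrm{KL}(\mu K\|\nu K)\le\eta\,\mathrm{KL}(\mu\|\nu)$ for all probability measures $\mu,\nu$ (Del Moral et al., 2003). With $\eta=1/4$, this gives
$$
e_j\le\tfrac14(e_{j-1}+\gamma_j)\le\tfrac12e_{j-1}+\tfrac14b_j .
$$
Summing, $\sum_{j<k}e_j\le h\delta/2$. Hence $\log Z-\mathrm{ELBO}\le\frac52h\delta$, and
$$
\Delta\le a+\tfrac52\big(\sqrt h+h/L\big).
$$
Theorem 3.2, applied with $K=K_1$, completes the proof. ∎

### A.5 Proof of Theorem 3.4

Condition on the reference state $y$. The state is a Markov jump process in $\beta$ with jump kernel $K_\beta$. By (2), its jump rate is
$$
g_\beta(x)=2h(1+\mathbb ES)=2h+\sum_{n\ge0}\big(K_\beta^nH(x)-K_\beta^nH(y)\big)\in[0,4h].
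$$
The series converges uniformly, and $K_\beta^nH\to\pi_\beta(H)$ uniformly. Telescoping gives
$$
K_\beta g_\beta-g_\beta=\pi_\beta(H)-H. \tag{5}
$$

The law $\mu_\beta$ of the state solves the forward equation
$$
\mu_\beta=p_0+\int_0^\beta\big[(g_b\mu_b)K_b-g_b\mu_b\big]\,db .
$$
The rates are bounded, so Grönwall's inequality in total variation shows that the solution is unique. By reversibility and (5),
$$
(g_b\pi_b)K_b-g_b\pi_b=(K_bg_b-g_b)\pi_b=(\pi_b(H)-H)\pi_b=\partial_b\pi_b .
$$
Thus $\mu_\beta=\pi_\beta$ for every value of $y$.

Each Poisson point costs one call to $\mathsf{Pair}$ and at most one further block. By Lemma 3.1, the total cost $N$ satisfies $\mathbb Ee^{cN}\le\exp(4h(2e^c-1))$. Markov's inequality gives the tail bound. ∎

### A.6 Proof of Theorem 4.2

We compare two instances. In the second, a set of very small target mass imitates the first instance.

**The two instances.** A state consists of an energy from a finite set, a label in $\{0,1\}$, and an independent uniform tag in $[0,1]$. The tag makes separately generated states distinct. Put $\lambda=\min(1,2/t)$. Fix an energy law $\nu$ and a function $\psi\ge0$, and write $\nu_\beta(e)\propto\nu(e)\exp(-\beta e)$.

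In instance I, the initial energy law is $\nu$ and every label is $1$. A transition stays put with probability $1-\lambda$ and otherwise draws from $\pi_\beta$. Two coupled chains either both stay or both move to the same state.

In instance II, $p_0$ gives mass $\nu(e)\exp(-\psi(e))$ to energy $e$ with label $1$. The remaining mass, specified below, has label $0$. A transition

- stays put with probability $1-\lambda$;
- draws from $\pi_\beta$ with probability $3\lambda/4$;
- draws from $\pi_\beta$ conditioned on the current label with probability $\lambda/4$.

Coupled chains choose the same alternative. They share the new state in the second alternative, and in the third if their labels agree. Otherwise their draws are independent.

All these kernels are mixtures of conditional expectation operators, so they are reversible. The probability of not meeting in $t$ steps is at most $(1-3\lambda/4)^t\le1/4$.

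**Change of measure.** Suppose both instances belong to the class with the same $\bar Z$. Let $N_0$ and $N_1$ be the expected numbers of draws and transitions on instance I. We may assume both are finite.

For a terminating transcript of observations, let $R$ be the probability that instance II produces it with all labels equal to $1$, divided by its probability on instance I. The algorithm's own choices cancel, so $R$ is a product over calls:

- a draw with energy $e$ contributes $\exp(-\psi(e))$;
- a single or coupled transition that stays put contributes $1$;
- a single or coupled move at level $\beta$ to energy $e$ contributes at least $\frac14\exp(-\psi(e))/\nu_\beta(e^{-\psi})$.

The output is a listed state. Exactness on instance II therefore gives $\mathbb E_{\rm I}R\le\pi^{\rm II}(\text{label }1)$. Apply Jensen's inequality, and sum the conditional expectations of the bounded increments of $-\log R$. We obtain
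$$
\log\frac1{\pi^{\rm II}(\text{label }1)}\le\nu(\psi)\,N_0+\frac2t(\log4+\kappa)\,N_1, \tag{6}
$$
where
$$
\kappa=\sup_{\beta\in\mathcal B_L}\big\{\nu_\beta(\psi)+\log\nu_\beta(e^{-\psi})\big\}.
$$

**Case 1: $a\ge D/3$.** Take $\nu=\delta_a$ and $e^{-\psi}=1-e^{-a/2}$, and give energy $0$ to label $0$. Both normalizing constants lie in $[e^{-a},1]$, so $\bar Z=1$ is valid for both instances.

Here $\kappa=0$, $\nu(\psi)\le2e^{-a/2}$ and $\pi^{\rm II}(\text{label }1)\le e^{-a/2}$. Inequality (6) becomes
$$
a/2\le2e^{-a/2}N_0+CN_1/t ,
$$
which proves the claim in this case.

**Case 2: $a<D/3$.** Put $M=\min(L,\lfloor\sqrt h\rfloor)$ and $\theta=h/M^2\ge1$. Then
$$
h/M\ge\max(\sqrt h,h/L)\ge D/3 .
$$
Use the energies $h(1-i/M)$, indexed by $i=0,\dots,M$, with
$$
\nu(i)\propto e^{-\theta i^2/2},\qquad \psi(i)=\tfrac\theta4\big(i-\lfloor M/2\rfloor\big)^+ .
$$
Give mass $\nu(i)(1-e^{-\psi(i)})$ to index $i$ with label $0$. The two instances then have the same energy law and the same $Z$, and we take $\bar Z=Z$.

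With $z=\beta M$, we have $\nu_\beta(i)\propto e^{-\theta(i-z)^2/2}$. We claim that
$$
\sum_i\nu_\beta(i)\,e^{\theta|i-z|/4}\le C\qquad\text{for all }\beta\in\mathcal B_L. \tag{7}
$$
If $M=L$, then $z$ is an integer. The normalizing sum is at least $1$, and the numerator is at most $\sum_{j\in\mathbb Z}e^{-j^2/4}$. Otherwise $M=\lfloor\sqrt h\rfloor$ and $1\le\theta\le4$. The normalizing sum is then at least $e^{-1/2}$, and the numerator is at most $\sum_{i\in\mathbb Z}e^{-(i-z)^2/2+|i-z|}\le C$. This proves (7).

Extend $\psi$ to real arguments by the same formula. Since $|\psi(i)-\psi(z)|\le\theta|i-z|/4$, inequality (7) gives $\kappa\le C$. At $\beta=1$ it also gives
$$
\pi^{\rm II}(\text{label }1)=\nu_1(e^{-\psi})\le Ce^{-\psi(M)}\le Ce^{-h/(8M)} .
$$
Finally,
$$
\nu(\psi)\le\sum_{i>M/2}\frac{\theta i}4e^{-\theta i^2/2}
\le2\sum_{i>M/2}e^{-3\theta i^2/8}\le Ce^{-h/16}.
$$
Substitution in (6) yields
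$$
\frac h{8M}-C\le Ce^{-h/16}N_0+\frac{CN_1}t .
$$
Since $h\ge h/M\ge D/3$ and $D$ is large, either $N_1\ge ctD$ or $N_0\ge e^{cD}$. ∎

### A.7 Proof of Theorem 4.3

Let $\nu_0$ and $\nu_1$ be the energy laws under $p_0$ and $\pi$. A state again consists of an energy, a label $\sigma$ and a uniform tag. Under both laws, the label is independent of the energy and has law $b_\eta=\mathrm{Bernoulli}(\eta)$, where $0<\eta\le1/2$.

The *reference instance* has $K(x,\cdot)=\pi$. Its observations do not depend on $\eta$. All expectations below refer to this instance. Let $N$ be its expected number of calls, which we may assume is finite.

The calls form a forest. Its roots are the draws from $p_0$, and each transition attaches a child to its starting state. Let $o$ be the output, $\mathcal T$ the tree containing it, and $H_v$ the energy at vertex $v$. We will show that exactness forces
$$
\mathbb E\,\#\{v\in\mathcal T:H_v=e\}=\nu_1(e)\,\mathbb E|\mathcal T|\qquad\text{for every energy }e. \tag{8}
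$$

**A family of reversible perturbations.** Fix a function $\chi$ of the energy with $|\chi|\le1$ and $\nu_1(\chi)=0$. Put $\xi(\sigma)=(\sigma-\eta)/(1-\eta)$, which has mean zero and satisfies $|\xi|\le1$. For $0<\rho\le1/8$ and $|\theta|\le1/16$, define a transition density relative to $\pi$ by
$$
k\big((e,\sigma),(e',\sigma')\big)=\rho\,\frac{\mathbf 1\{\sigma=\sigma'\}}{b_\eta(\sigma)}
+(1-\rho)\Big(1+\theta\big[\xi(\sigma)\chi(e')+\xi(\sigma')\chi(e)\big]\Big).
$$
This density is symmetric, integrates to one, and is at least $(7/8)^2>3/4$. The algorithm is therefore exact for it, and its output has label $1$ with probability $\eta$.

Write this probability as a change of measure from the reference instance, summing over the unobserved labels of the forest:
$$
1=\mathbb E\Bigg[\frac1\eta\sum_{\sigma:\ \sigma_o=1}\ \prod_v b_\eta(\sigma_v)\prod_{\text{edges }vw}k\big((H_v,\sigma_v),(H_w,\sigma_w)\big)\Bigg]. \tag{9}
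$$

**The limit of rare labels.** All terms of (9) are nonnegative. Keep those in which the vertices with label $1$ form a connected set $S\ni o$. Let $\partial S$ be the set of vertices outside $S$ that are adjacent to it.

As $\eta\to0$, the vertex factors are asymptotic to $\eta^{|S|}$, and each of the $|S|-1$ edges inside $S$ has a factor asymptotic to $\rho/\eta$. The factor of an edge from $S$ to $v\in\partial S$ tends to $(1-\rho)(1+\theta\chi(H_v))$. All other edge factors tend to $1$. The term for $S$ thus converges to
$$
\rho^{|S|-1}(1-\rho)^{|\partial S|}\prod_{v\in\partial S}\big(1+\theta\chi(H_v)\big).
$$

The prefactor is the probability that $S$ is the cluster of $o$ in independent bond percolation on $\mathcal T$ with parameter $\rho$. From now on let $S$ denote this random cluster. Fatou's lemma gives
$$
\mathbb E\prod_{v\in\partial S}\big(1+\theta\chi(H_v)\big)\le1 .
$$
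By Jensen's inequality, $\mathbb E\sum_{v\in\partial S}\log(1+\theta\chi(H_v))\le0$. Divide by $\theta$ and let $\theta\to0$ from each side. Dominated convergence applies because $\mathbb E|\mathcal T|\le N$. We get
$$
\mathbb E\sum_{v\in\partial S}\chi(H_v)=0. \tag{10}
$$

**Separating distances.** Put
$$
\alpha_n=\mathbb E\sum_{v\in\mathcal T:\ \mathrm{dist}(v,o)=n}\chi(H_v),
$$
so that $\sum_n|\alpha_n|\le N$. A vertex at distance $n\ge1$ from $o$ belongs to $\partial S$ with probability $\rho^{n-1}(1-\rho)$. Thus (10) says that
$$
\sum_{n\ge1}\alpha_n\rho^{n-1}=0\qquad\text{for all }0<\rho\le1/8 .
$$
A power series that vanishes on an interval has zero coefficients, so $\alpha_n=0$ for $n\ge1$. Exactness on the reference instance gives $\alpha_0=0$. Summing over $n$, with $\chi=\mathbf 1_{\{e\}}-\nu_1(e)$, proves (8).

**Counting roots.** By (8), the root of $\mathcal T$ has energy $e$ with probability at most $N\nu_1(e)$. This probability is also at most the expected number of draws from $p_0$ with energy $e$, which is at most $N\nu_0(e)$ by Wald's identity. Summing over $e$ gives
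$$
1\le N\sum_e\min\{\nu_0(e),\nu_1(e)\}=N\big(1-\|p_0-\pi\|_{\rm TV}\big).
$$
The last equality holds because $d\pi/dp_0$ depends only on the energy. ∎
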